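# Differentiable approximation on the whole space by neural networks with nondecaying activation functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito proved that a function vanishing at infinity with its derivatives up to order $m$ can be approximated, together with these derivatives and uniformly on $\mathbb R^d$, by linear combinations of unscaled plane waves $g(\omega\cdot x-t)$. His main hypotheses are that some linear combination $G$ of shifts and reflections of $g$ is square integrable with its derivatives and has a Fourier transform of full support. We show that, for $d\ge2$, square integrability can be replaced by boundedness and the estimate $\int_{-T}^TG^2\,dt=O(T^{1-\delta})$ with any $\delta>0$. This threshold is exact, and the statement is false for $d=1$. The result follows from a necessary and sufficient condition which holds for activation functions of arbitrary growth. The condition involves the dimension, and necessarily so: the class of activation functions that can be used without scaling increases strictly with $d$.

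*Keywords:* Uniform approximation; Approximation of derivatives; Plane wave; Radon transform; Almost periodic function; Behrend set; Neural network

## 1. Introduction

It has been known since 1989 [4,6,10] that, for a sigmoid function $g$, a continuous function on a compact subset of $\mathbb R^d$ is a uniform limit of sums

$$\bar f(x)=\sum_{i=1}^n a_i\,g(c_i\,\omega_i\cdot x-t_i),\qquad |\omega_i|=1,\quad c_i\ge0. \tag{1.1}$$

Such a sum is the output of a network with one hidden layer and activation function $g$. If all $c_i=1$, then $g$ is said to be used *without scaling*. Derivatives were included in [9,11]. For uniform approximation on compact sets with scaling, the admissible $g$ are, under mild regularity, exactly the nonpolynomial ones [14].

On the whole space, the behaviour of $g$ at infinity matters. Extending [12], Ito proved the following [13, Theorem 4.5]. Let $G$ be a linear combination of functions $g(\pm t-t_0)$. Suppose that $G,\dots,G^{(m)}$ are square integrable and of uniformly locally bounded variation, and that the Fourier transform of $G$ has full support. Then the sums (1.1) without scaling approximate every $f\in C_0^m(\mathbb R^d)$ and its derivatives up to order $m$ uniformly on $\mathbb R^d$. With scaling, $G\ne0$ replaces the support condition [13, Theorem 4.3].

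The closest later result is due to van Nuland [16, Theorem 3.7]. For $m=0$ and with scaling, approximation is possible in all dimensions if and only if some nonzero function of $C_0(\mathbb R)$ can be approximated on the line. This covers continuous nonpolynomial functions which are asymptotically polynomial. Neufeld and Schmocker [15] approximate derivatives on unbounded domains, but in weighted norms which allow the error to grow. In both [13] and [16], the hypothesis makes approximation possible on the line, and the result is then carried over to $\mathbb R^d$.

Here we show that, without scaling, the line does not decide the matter. We prove the following.

1. There is a necessary and sufficient condition on $g$, for every $d$ and $m$, with or without scaling (Theorem 4.1). Its only assumption is local Riemann integrability of $g^{(m)}$.
2. For $d\ge2$, the square integrability in Ito's theorems can be replaced by boundedness and any power saving over the trivial bound $\int_{-T}^TG^2\,dt=O(T)$ (Theorem 4.4). Almost periodic behaviour at $\pm\infty$ is also allowed, and in this class the necessary and sufficient condition is explicit (Theorem 4.3).
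3. Nothing less than a power saving suffices (Theorem 4.5), and a power saving does not suffice for $d=1$ (Example 2.8).
4. For every $d$ there is a bounded smooth $g$ which can be used without scaling exactly in the dimensions greater than $d$ (Theorem 4.6).

Several ideas are borrowed. The Hahn–Banach theorem was brought to the subject in [4], and the Radon transform is used in [3,13]. The observation that slabs with different directions overlap little at infinity underlies the proofs in [13,16]. Isolating a plane wave by difference operators is standard (see [17]). Theorem 4.6 adapts Behrend's sphere construction [1], in the torus form of [7].

## 2. Thin sets and construction of activation functions

Fix an integer $m\ge0$. Functions are real unless stated otherwise, and $\mathcal Ff(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Let $\mathcal R^m$ be the class of $m$-fold indefinite integrals $g$ of functions $g^{(m)}$ that are Riemann integrable on bounded intervals. A version of $g^{(m)}$ is fixed, and sums such as (1.1) are differentiated term by term. No convention is needed if $g\in C^m$. For a function $F$ on $\mathbb R^d$, put

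$$|F|_m(x)=\max_{|\alpha|\le m}|\partial^\alpha F(x)|,\qquad \|F\|_m=\sup_x|F|_m(x),\qquad [F]_m=\limsup_{|x|\to\infty}|F|_m(x).$$

Thus $C_0^m(\mathbb R^d)$ consists of the $C^m$-functions with $[f]_m=0$.

As in [13], $\Sigma(g)$ is the linear span of the functions $g(\pm t-t_0)$, and $\Sigma(g,c)$ is that of the functions $g(\pm ct-t_0)$, $c\ge0$. The letter $H$ stands for either space, with $g\in\mathcal R^m$, and $H_b=\{h\in H:\|h\|_m<\infty\}$. We write $V_d(H)$ for the space of finite sums $\sum h_i(\omega_i\cdot x)$ with $h_i\in H$ and $\omega_i\in S^{d-1}$, and define $V_d(H_b)$ likewise. So $V_d(H)$ is the set of sums (1.1), without or with scaling.

**Definition 2.1.** The space $H$ is *$d$-universal* if every $f\in C_0^m(\mathbb R^d)$ is a limit in $\|\cdot\|_m$ of members of $V_d(H)$.

For $E\subset\mathbb R$, let $E_L=\{t:\operatorname{dist}(t,E)\le L\}$.

**Definition 2.2.** A set $E\subset\mathbb R$ is *$d$-thin* if, for all $L,\varepsilon>0$, there are $N\ge1$ and $\omega_1,\dots,\omega_N\in S^{d-1}$ such that, whenever $|x|$ is sufficiently large, at most $\varepsilon N$ of the numbers $\omega_i\cdot x$ lie in $E_L$.

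**Lemma 2.3.** (i) *Let $d\ge2$. If the number of intervals $[n,n+1)$, $n\in\mathbb Z$, $|n|\le T$, which meet $E$ is $O(T^{1-\delta})$ for some $\delta>0$, then $E$ is $d$-thin.*

(ii) *Bounded sets are $d$-thin for all $d\ge1$. So are subsets of $d$-thin sets and their unions with bounded sets.*

(iii) *If $E$ is $d$-thin, no $E_L$ contains a half-line.*

**Proof.** (i) We may assume $\delta\le1$. The set $E'=E_{L+\sqrt d}$ has measure $O(T^{1-\delta})$ in $[-T,T]$. Let $\omega$ be uniformly distributed on $S^{d-1}$ and $y\in\mathbb Z^d\setminus\{0\}$. The density of $\omega\cdot y/|y|$ is a multiple of $(1-s^2)^{(d-3)/2}$, which belongs to $L^{3/2}(-1,1)$. By Hölder's inequality, $\omega\cdot y\in E'$ with probability at most $C|y|^{-\delta/3}$.

Take integers $q>3d/\delta$ and $N\ge q/\varepsilon$, and choose $\omega_1,\dots,\omega_N$ independently. The probability that at least $q$ of the $\omega_i\cdot y$ lie in $E'$ is at most $\binom NqC^q|y|^{-q\delta/3}$, which is summable in $y$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $y$. Since every $x$ is within $\sqrt d$ of a lattice point, (i) follows.

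(ii) For bounded sets, use (i) if $d\ge2$ and take $N=1$ if $d=1$. The assertion on subsets is obvious. The union of a nonempty $E$ and a bounded set lies in some $E_L$.

(iii) Given the $\omega_i$, take $x$ orthogonal to none of them. Along one of the rays $\pm sx$, $s\to\infty$, at least half of the inner products eventually lie in the given half-line. $\square$

Almost periodicity is meant in Bohr's sense [2]. The almost periodic functions form a uniformly closed linear space, invariant under affine substitutions and under convolution with integrable functions. Any two of them have a relatively dense set of common $\varepsilon$-almost periods. Let $\operatorname{osc}(u;t,\eta)$ denote the oscillation of $u$ on $(t-\eta,t+\eta)$.

**Definition 2.4.** (i) A function $G\in\mathcal R^m$ is *regular* if $\|G\|_m<\infty$ and

$$\lim_{\eta\to0}\ \sup_a\int_a^{a+1}\operatorname{osc}(G^{(m)};t,\eta)\,dt=0. \tag{2.1}$$

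(ii) Given almost periodic functions $P_+$ and $P_-$, let $P=P_+$ on $[0,\infty)$ and $P=P_-$ on $(-\infty,0)$. A regular $G$ is *$d$-tame* if $P_\pm$ can be chosen so that

$$\{t:|(G-P)*\rho|_m(t)>\eta\}$$

is $d$-thin for all $\rho\in C_c^\infty(\mathbb R)$ and $\eta>0$. We then put $\sigma(G)=\operatorname{supp}\mathcal F(G-P_+)$.

Condition (2.1) holds if $G^{(m)}$ is uniformly continuous. It also holds if $G^{(m)}$ is of uniformly locally bounded variation, since the integral is then $O(\eta)$. The lower derivatives of a regular function are Lipschitz, so they satisfy (2.1) too.

**Lemma 2.5.** *Let $G$ be regular and $P$ as above. Suppose that for each $\eta>0$ there is $\delta>0$ such that*

$$\operatorname{meas}\{t\in[-T,T]:|G(t)-P(t)|>\eta\}=O(T^{1-\delta}). \tag{2.2}$$

*Then $G$ is $d$-tame for all $d\ge2$. If these measures are bounded in $T$, then $G$ is also $1$-tame.*

**Proof.** Let $\rho$ be supported in $[-L,L]$, and take $\eta'>0$ with $\eta'\int|\rho^{(r)}|\le\eta/2$ for $r\le m$. Put $S=\{|G-P|>\eta'\}$. Since $G-P$ is bounded, there is $\kappa>0$ such that $|(G-P)*\rho|_m(t)>\eta$ forces $S$ to have measure at least $\kappa$ in $[t-L,t+L]$. Hence the number of intervals $[n,n+1)$, $|n|\le T$, containing such a $t$ is at most a constant times the measure of $S\cap[-T-L-1,T+L+1]$. Apply Lemma 2.3(i) or (ii). $\square$

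By Chebyshev's inequality, (2.2) holds if $\int_{-T}^T|G-P|^p\,dt=O(T^{1-\delta})$ for some $p,\delta>0$. A square integrable function of uniformly locally bounded variation is bounded. Hence the functions $G$ in Ito's theorems are $d$-tame for every $d\ge1$, with $P=0$.

**Lemma 2.6.** *Let $G$ be $d$-tame and $\psi\in\mathcal S(\mathbb R)$. Then $G*\psi$ is almost periodic if and only if $(G-P_+)*\psi=0$.*

**Proof.** The "if" part is clear. Conversely, suppose that $u=(G-P_+)*\psi$ is almost periodic. Given $\eta>0$, choose $\rho\in C_c^\infty(\mathbb R)$ with $\|G-P_+\|_0\int|\psi-\rho|\le\eta$. For large positive $t$ we have $(G-P_+)*\rho=(G-P)*\rho$. Hence $\{t>0:|u(t)|>2\eta\}$ is $d$-thin. If $u\ne0$, this set is relatively dense in $(0,\infty)$ for small $\eta$, contrary to Lemma 2.3(iii). $\square$

In particular, $\sigma(G)$ does not depend on the choice of $P_\pm$. It is symmetric about the origin because $G-P_+$ is real.

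**Example 2.7.** Let $\nu$ be a symmetric probability measure with finite $m$th absolute moment. Suppose that $\nu(I)\le C|I|^\delta$ for some $\delta>0$ and all intervals $I$. Then $G=\mathcal F\nu$ is regular, and

$$\int e^{-t^2/T^2}G(t)^2\,dt=\sqrt\pi\,T\iint e^{-T^2(\xi-\xi')^2/4}\,d\nu(\xi)\,d\nu(\xi')=O(T^{1-\delta}).$$

So $G$ is $d$-tame for $d\ge2$, with $\sigma(G)=\operatorname{supp}\nu$. An instance is $G(t)=\prod_{k\ge1}\cos(t/3^k)$, which does not tend to zero.

From now on, $\phi\ne0$ is a fixed smooth function with support in $(-\frac12,\frac12)$ and $0\le\phi\le1$.

**Example 2.8.** Let $g(t)=\sum_a\phi(t-a)$, where $a$ runs over the nonnegative integers with ternary digits $0$ and $1$ only. Then $\int_{-T}^Tg\,dt=O(T^{\log2/\log3})$, so $g$ is $d$-tame for $d\ge2$.

We have $\sigma(g)=\mathbb R$. Otherwise $\mathcal F(g\theta)$ would vanish on an interval, for any nonzero $\theta\in\mathcal S(\mathbb R)$ with $\mathcal F\theta$ of sufficiently small support. As $g$ vanishes on a half-line, $\mathcal F(g\theta)$ extends analytically to a half-plane, so it would be zero by the reflection principle. This is impossible because $\theta$ is entire.

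On the other hand, $g(t+3^k)\to g(t)$ for every $t$. Write $h\in\Sigma(g)$ as $h_1+h_2$, where $h_1$ is made of shifts of $g(t)$ and $h_2$ of shifts of $g(-t)$. Then $h(t+3^k)\to h_1(t)$ and $h(t-3^k)\to h_2(t)$, whence $\|h\|_0\le2[h]_0$. Thus $\Sigma(g)$ is not $1$-universal, and it contains no nonzero square integrable function.

Our other counterexamples are built as follows. Put $g_0=\phi$ and $L_1=1$. At stage $k\ge1$, choose $Q_k\ge4L_k$ and a finite nonempty set $B_k\subset Q_k\mathbb Z\setminus\{0\}$, and put

$$g_k(t)=g_{k-1}(t)+\sum_{b\in B_k}g_{k-1}(t-b),\qquad L_{k+1}=L_k+\max_{b\in B_k}|b|. \tag{2.3}$$

Then $g_{k-1}$ is supported in $[-L_k,L_k]$, and the summands in (2.3) have disjoint supports. We call $g=\lim g_k$ a *pulse train*. It is smooth, all its derivatives are bounded, and $0\le g\le1$. Moreover, $g=g_{k-1}$ on $[-Q_k/2,Q_k/2]$, and

$$g(t+b)=g(t)\qquad\text{for } |t|\le L_k,\ b\in B_k. \tag{2.4}$$

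**Lemma 2.9.** *Let $g$ be a pulse train.*

(i) *If each $Q_k$ exceeds a certain bound depending only on $k$ and $g_{k-1}$, then $\operatorname{supp}\mathcal Fg=\mathbb R$.*

(ii) *Let $F(x)=\sum_{i=1}^na_ig(w_i\cdot x-t_i)$ with $w_i\in\mathbb R^d$. Suppose that there are points $x_k$ with $|x_k|\to\infty$ and $\operatorname{dist}(w_i\cdot x_k,B_k\cup\{0\})\to0$ for each $i$. Then*

$$\|f-F\|_0\ge\tfrac12\|f\|_0\qquad\text{for all } f\in C_0(\mathbb R^d). \tag{2.5}$$

**Proof.** (i) List the open intervals with rational endpoints as $I_1,I_2,\dots$. Take a nonzero complex $\psi_k\in\mathcal S(\mathbb R)$ with $\mathcal F\psi_k$ supported in $I_k$. Since $\mathcal Fg_{k-1}$ is entire and nonzero, $g_{k-1}*\psi_k(s)\ne0$ for some $s$. Take $Q_k$ so large that

$$\int_{|t|>Q_k/2}|\psi_k(s-t)|\,dt<|g_{k-1}*\psi_k(s)|.$$

Then $g*\psi_k(s)\ne0$, so $\operatorname{supp}\mathcal Fg$ meets every $I_k$.

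(ii) By (2.4) and continuity, $F(x+x_k)\to F(x)$, while $f(x+x_k)\to0$. Hence $|F(x)|\le\|f-F\|_0$, and so $|f(x)|\le2\|f-F\|_0$. $\square$

## 3. Duality and the Radon transform

We first compare convolutions with finite sums. For $F\in V_d(H)$ and $\rho\in C_c^\infty(\mathbb R^d)$, divide $\mathbb R^d$ into cubes $K_j$ of diameter $1/k$ with centres $y_j$, and put

$$F_k(x)=\sum_jF(x-y_j)\int_{K_j}\rho(y)\,dy. \tag{3.1}$$

**Lemma 3.1.** *We have $|F_k-F*\rho|_m\to0$ uniformly on compact sets. If $d=1$ and $F$ is regular, the convergence is uniform on $\mathbb R$.*

**Proof.** It suffices to treat $F(x)=h(\omega\cdot x)$. If $\rho$ is supported in $|y|\le L$ and $|\alpha|=r\le m$, then

$$|\partial^\alpha(F_k-F*\rho)(x)|\le C_\rho\int_{-L}^L\operatorname{osc}(h^{(r)};\omega\cdot x-s,1/k)\,ds.$$

The function $h^{(r)}$ is locally bounded and continuous almost everywhere, so dominated convergence gives the first assertion. The second follows from (2.1). $\square$

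The next lemma disposes of the growth of $g$.

**Lemma 3.2.** *If $f\in C_0^m(\mathbb R^d)$ is a limit in $\|\cdot\|_m$ of members of $V_d(H)$, it is also a limit of members of $V_d(H_b)$.*

**Proof.** Write $\Delta_vF(x)=F(x+v)-F(x)$. Let $F=\sum_{i=1}^Nh_i(\omega_i\cdot x)$ have finite norm. We may assume that no two $\omega_i$ are parallel. Given $i$ and $s\in\mathbb R$, choose vectors $v_j$, $j\ne i$, with $\omega_j\cdot v_j=0$ and $\omega_i\cdot v_j=s$. Then

$$\Big(\prod_{j\ne i}\Delta_{v_j}\Big)F(x)=(\Delta_s^{N-1}h_i)(\omega_i\cdot x).$$

Hence $\Delta_s^{N-1}h_i\in H_b$ for every $s$, and therefore $\Delta_v^{N-1}F\in V_d(H_b)$ for every $v$.

Fix $v\ne0$ and let $S_nF(x)=n^{-1}\sum_{l=0}^{n-1}F(x+lv)$. The operator $I-S_n$ is the product of $\Delta_v$ and a finite combination of translations. Thus $(I-S_n)^N\Delta_vF\in V_d(H_b)$. Since $\|S_n\Delta_vF\|_m\le2\|F\|_m/n$, we have

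$$\|\Delta_vF-(I-S_n)^N\Delta_vF\|_m\le2^{N+1}\|F\|_m/n.$$

So $\Delta_vF$ is in the closure of $V_d(H_b)$. Letting $F\to f$, we see that this closure contains every $\Delta_vf$, and hence $f-S_nf$. Finally, $\|S_nf\|_m\to0$ because $f\in C_0^m(\mathbb R^d)$. $\square$

A *filter* is a nonzero even function $\psi\in\mathcal S(\mathbb R)$ with $\mathcal F\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. To it we associate the radial function $\Psi\in\mathcal S(\mathbb R^d)$ with $\mathcal F\Psi(\xi)=\mathcal F\psi(|\xi|)$. By the Fourier slice formula [8], the Radon transform of $\Psi$ equals $\psi$ in every direction. Hence, for $F=\sum h_i(\omega_i\cdot x)$ with $h_i\in H_b$,

$$F*\Psi(x)=\sum_i(h_i*\psi)(\omega_i\cdot x),\qquad \int F\Psi\,dx=\sum_i\int h_i\psi\,dt. \tag{3.2}$$

**Definition 3.3.** A possibly complex function $u\in L^1(\mathbb R^d)$ is *dominated* if there is $C$ such that $|\int Fu\,dx|\le C[F]_m$ for all $F\in V_d(H_b)$. A filter $\psi$ is *$d$-dominated* if $\Psi$ is dominated, that is, if

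$$\Big|\sum_i\int h_i\psi\,dt\Big|\le C\Big[\sum_ih_i(\omega_i\cdot x)\Big]_m \tag{3.3}$$

for all finite families $h_i\in H_b$, $\omega_i\in S^{d-1}$.

**Proposition 3.4.** *If $H$ is not $d$-universal, some filter is $d$-dominated. If moreover $H=\Sigma(g,c)$, every filter is $d$-dominated.*

**Proof.** We first find a nonzero dominated function. Regard $V_d(H_b)$ and $C_0^m(\mathbb R^d)$ as subspaces of the Banach space of bounded families $(F_\alpha)_{|\alpha|\le m}$. The Hahn–Banach theorem gives a functional $\Lambda$ of norm one which vanishes on $V_d(H_b)$ but not at some $f\in C_0^m(\mathbb R^d)$. By the Riesz theorem, there are finite measures $\mu_\alpha$ with $\Lambda\varphi=\sum_\alpha\int\partial^\alpha\varphi\,d\mu_\alpha$ for $\varphi\in C_0^m(\mathbb R^d)$.

Choose $\rho\in C_c^\infty(\mathbb R^d)$ with $\rho\ge0$, $\int\rho=1$ and $\Lambda(f*\rho)\ne0$. Put $u(y)=\sum_\alpha\int(\partial^\alpha\rho)(x-y)\,d\mu_\alpha(x)$. Then $u\in L^1$, and for bounded measurable $F$,

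$$\int Fu\,dy=\sum_\alpha\int\partial^\alpha(F*\rho)\,d\mu_\alpha. \tag{3.4}$$

Taking $F=f$ shows that $u\ne0$.

Now let $F\in V_d(H_b)$ and $\lambda>[F]_m$. The sums (3.1) are convex combinations of translates of $F$ by uniformly bounded vectors. So, for large $R\ge1$, we have $|F_k|_m\le\lambda$ for all $k$, and $|F*\rho|_m\le\lambda$, on $|x|\ge R$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on the unit ball, and put $\chi_R(x)=\chi(x/R)$. Lemma 3.1 on $|x|<R$ and the Leibniz rule on $|x|\ge R$ give

$$\limsup_{k\to\infty}\|F_k-\chi_R\,(F*\rho)\|_m\le C\lambda,$$

where $C$ depends only on $\chi$ and $m$. Since $\Lambda F_k=0$, we get $|\Lambda(\chi_R\,(F*\rho))|\le C\lambda$. Let $R\to\infty$. By dominated convergence and (3.4), $|\int Fu\,dy|\le C\lambda$. Thus $u$ is dominated.

Next we make $u$ radial. Translations preserve $V_d(H_b)$ and $[\,\cdot\,]_m$, so by Fubini's theorem the dominated functions form an ideal of the convolution algebra $L^1$. Orthogonal maps preserve $V_d(H_b)$ and change $[\,\cdot\,]_m$ by a bounded factor. Hence the average $u_1$ of $u*u(-\,\cdot)$ over the orthogonal group is dominated. Its Fourier transform is the spherical mean of $|\mathcal Fu|^2$. This is nonnegative, and it is positive on some spherical shell.

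Wiener's lemma [18] states that, if $u_1\in L^1$ and $\mathcal Fu_1$ has no zero on a compact set $K$, then every $\Psi\in L^1$ with $\operatorname{supp}\mathcal F\Psi\subset K$ belongs to $u_1*L^1$. So each filter with $\mathcal F\Psi$ supported in the shell is $d$-dominated.

If $H=\Sigma(g,c)$, dilations preserve $V_d(H_b)$, and $[F(c\,\cdot)]_m\le\max(1,c)^m[F]_m$ for $c>0$. Hence the dilates of $u_1$ are dominated. A finite sum of them has positive Fourier transform on any prescribed compact subset of $\mathbb R^d\setminus\{0\}$, and Wiener's lemma applies to every filter. $\square$

The left-hand side of (3.3) does not involve the directions. We may therefore choose them so that a thin set contributes almost nothing to the right-hand side.

**Proposition 3.5.** *If $\psi$ is a $d$-dominated filter and $G\in H$ is $d$-tame, then $\mathcal F\psi=0$ on $\sigma(G)$.*

**Proof.** Let $\rho\in C_c^\infty(\mathbb R)$ and $h=G*\rho$. By Lemma 3.1, $h$ is a limit in $\|\cdot\|_m$ of members of $H_b$. So (3.3) holds with $h_1=\dots=h_N=h/N$ and arbitrary directions.

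Put $\lambda=\max_\pm\|P_\pm*\rho\|_m$. For $\eta>0$, we have $|h|_m\le\lambda+\eta$ outside a $d$-thin set. With the directions of Definition 2.2 for this set, (3.3) gives $|\int h\psi\,dt|\le C(\lambda+\eta+\varepsilon\|h\|_m)$. As $\eta$ and $\varepsilon$ are arbitrary and $\psi$ is even,

$$|G*\psi*\rho(0)|\le C\max_\pm\|P_\pm*\rho\|_m .$$

Replacing $\rho$ by $\rho(\cdot+t+\tau)-\rho(\cdot+t)$ and taking the supremum over $t$, we obtain

$$\|\Delta_\tau(G*\psi*\rho)\|_0\le C_\rho\max_\pm\|\Delta_\tau P_\pm\|_0 .$$

The common almost periods of $P_+$ and $P_-$ now show that $G*\psi*\rho$ is almost periodic. Since $G*\psi$ is uniformly continuous, it is a uniform limit of such functions and is almost periodic too. By Lemma 2.6, $\mathcal F\psi\cdot\mathcal F(G-P_+)=0$, which proves the assertion. $\square$

## 4. Approximation theorems

We begin with the general criterion. It says that we need only find networks which are small at infinity and are detected by a given filter.

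**Theorem 4.1.** *Let $g\in\mathcal R^m$ and $d\ge1$, and let $H$ be $\Sigma(g)$ or $\Sigma(g,c)$. Then $H$ is $d$-universal if and only if, for every filter $\psi$ and every $\varepsilon>0$, there are finitely many $h_i\in H_b$ and $\omega_i\in S^{d-1}$ with*

$$\sum_i\int h_i\psi\,dt=1,\qquad\Big[\sum_ih_i(\omega_i\cdot x)\Big]_m<\varepsilon. \tag{4.1}$$

*For $H=\Sigma(g,c)$, it suffices that this holds for one filter and every $\varepsilon>0$.*

**Proof.** Condition (4.1) can be met for all $\varepsilon$ exactly when $\psi$ is not $d$-dominated. Sufficiency is therefore Proposition 3.4. Conversely, let $H$ be $d$-universal. By Lemma 3.2, there are $F\in V_d(H_b)$ tending to $\Psi$ in $\|\cdot\|_m$. Then $[F]_m\to0$ and $\int F\Psi\,dx\to\int\Psi^2\,dx>0$. So $\psi$ is not $d$-dominated. $\square$

**Corollary 4.2.** (i) *If $H$ is $d$-universal, it is $(d+1)$-universal.*

(ii) *For each $d$, the space $\Sigma(g,c)$ is $d$-universal if and only if some nonzero function of $C_0^m(\mathbb R)$ is a limit of its members in $\|\cdot\|_m$.*

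**Proof.** (i) Let $F\in V_d(H_b)$ satisfy (4.1). Take linear maps $\pi_1,\dots,\pi_K:\mathbb R^{d+1}\to\mathbb R^d$ with $\pi_k\pi_k^{\mathsf T}=I$ and distinct kernels. The function $\tilde F=K^{-1}\sum_kF\circ\pi_k$ belongs to $V_{d+1}(H_b)$ and satisfies the first condition in (4.1). For $k\ne l$, we have $|\pi_kx|+|\pi_lx|\ge c|x|$ with some $c>0$. So, for large $|x|$, all but at most one of the $|\pi_kx|$ are large, and

$$[\tilde F]_m\le C_{d,m}\big([F]_m+\|F\|_m/K\big).$$

Take $K$ large and apply Theorem 4.1.

(ii) Necessity follows by restriction to a coordinate axis. Conversely, let $f\ne0$ be such a limit. If $\Sigma(g,c)$ were not $1$-universal, every filter would be $1$-dominated. Applying (3.3) to the shifts of the approximants would give $f*\psi=0$ for all filters. Then $\operatorname{supp}\mathcal Ff\subset\{0\}$, so $f$ would be a polynomial and hence zero. Now use (i). $\square$

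For $m=0$, statement (ii) is van Nuland's theorem [16], which needs no regularity of $g$. We next make the criterion explicit.

**Theorem 4.3.** *Let $g\in\mathcal R^m$ and $d\ge1$.*

(i) *If the union of the sets $\sigma(G)$, over all $d$-tame $G\in\Sigma(g)$, is dense in $\mathbb R$, then $\Sigma(g)$ is $d$-universal.*

(ii) *If $\Sigma(g,c)$ contains a $d$-tame function which is not almost everywhere equal to an almost periodic function, then $\Sigma(g,c)$ is universal in every dimension.*

(iii) *The converses of* (i) *and* (ii) *hold whenever all members of the respective space $H_b$ are $d$-tame.*

(iv) *Let $g$ itself be $d$-tame. Then $\Sigma(g)$ is $d$-universal if and only if $\sigma(g)=\mathbb R$, and $\Sigma(g,c)$ is $d$-universal if and only if $g$ is not almost everywhere equal to an almost periodic function.*

**Proof.** (i) Suppose that $\Sigma(g)$ is not $d$-universal. Propositions 3.4 and 3.5 give a filter $\psi$ such that every $\sigma(G)$ misses the nonempty open set $\{\mathcal F\psi\ne0\}$. So the union is not dense.

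(ii) Suppose that $\Sigma(g,c)$ is not $d$-universal. The same propositions give $\sigma(G)\subset\{0\}$ for each $d$-tame member $G$. The bounded function $G-P_+$ is then almost everywhere constant, contrary to the hypothesis. The other dimensions follow from Corollary 4.2(ii).

(iii), (iv) Only necessity remains. We claim that, if the stated condition fails, there is a filter $\psi$ such that $h*\psi$ is almost periodic for all $h\in H_b$. With scaling, every $h\in H_b$ is then almost everywhere equal to an almost periodic function, so any filter will do. Without scaling, choose $\mathcal F\psi$ supported outside the closure of the union in case (iii), and outside $\sigma(g)$ in case (iv). This is possible because these sets are symmetric. The claim follows from Lemma 2.6 and, in case (iv), from the evenness of $\psi$.

By (3.2), the function $s\mapsto F*\Psi(se_1)$ is then almost periodic for each $F\in V_d(H_b)$, where $e_1$ is the first coordinate vector. Hence

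$$\Big|\int F\Psi\,dx\Big|=|F*\Psi(0)|\le\limsup_{s\to\infty}|F*\Psi(se_1)|\le[F]_0\int|\Psi|\,dx.$$

So $\psi$ is $d$-dominated, and $H$ is not $d$-universal by Theorem 4.1. $\square$

Statement (iii) concerns $g$ itself, whereas the converse in [13, Theorem 4.5] concerns one chosen combination $G$. It applies, for instance, when $g$ and $g^{(m)}$ are given on finitely many intervals by formulas in algebraic operations, exp and log, however fast they grow. Indeed, each $h\in H_b$ and its $m$th derivative are then monotone on finitely many pieces [5,19], so Lemma 2.5 applies with constant $P_\pm$.

The following special case is the one to compare with Ito's theorems.

**Theorem 4.4.** *Let $d\ge2$. Let $G\in\mathcal R^m$ be a linear combination of functions $g(\pm t-t_0)$ such that $\|G\|_m<\infty$ and $G^{(m)}$ is uniformly continuous or of uniformly locally bounded variation. Suppose that $\operatorname{supp}\mathcal FG=\mathbb R$ and that, for some $\delta>0$,*

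$$\int_{-T}^TG(t)^2\,dt=O(T^{1-\delta}). \tag{4.2}$$

*Then, for every $f\in C_0^m(\mathbb R^d)$ and $\varepsilon>0$, there is a sum $\bar f(x)=\sum_{i=1}^na_ig(\omega_i\cdot x-t_i)$ with $|\omega_i|=1$ such that*

$$|\partial^\alpha f(x)-\partial^\alpha\bar f(x)|<\varepsilon\qquad\text{for all } x\in\mathbb R^d,\ |\alpha|\le m.$$

*If scaling is allowed in $G$ and $\bar f$, the support condition can be replaced by $\mathcal FG\ne0$, and the conclusion holds for all $d\ge1$.*

**Proof.** By Lemma 2.5, $G$ is $d$-tame for $d\ge2$, with $P=0$. Apply Theorem 4.3(i) and (ii) to $G$. $\square$

For the function of Example 2.8, the unscaled conclusion holds for every $d\ge2$ and fails for $d=1$. The next theorem shows that the right-hand side of (4.2) cannot be enlarged, for instance to a majorant of order $T\exp(-\sqrt{\log T})$, even if scaling is allowed.

**Theorem 4.5.** *Let $W$ be positive and nondecreasing on $[1,\infty)$, with $W(T)/T$ nonincreasing. Suppose that $W(T)=O(T^{1-\delta})$ holds for no $\delta>0$. Then there is a pulse train $g$ with $\operatorname{supp}\mathcal Fg=\mathbb R$ and $\int_{-T}^Tg^2\,dt=O(W(T))$ such that* (2.5) *holds for every $d$ and every $F\in V_d(\Sigma(g,c))$.*

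**Proof.** At stage $k$, there are arbitrarily large $T_k$ with $W(T_k)\ge T_k^{1-1/(2k+2)}$. Choose one for which $Q_k=T_k^{1/(k+1)}$ exceeds both $(2^kL_k)^2$ and the bound of Lemma 2.9(i). Then $W(T_k)/T_k\ge Q_k^{-1/2}$. Put

$$B_k=\{b\in Q_k\mathbb Z:0<|b|\le T_k\}.$$

A summand $g_{k-1}(t-b)$ has integral at most $2L_k$, and its support meets $[-T,T]$ only if $|b|\le2T$. Hence

$$\int_{-T}^T(g_k-g_{k-1})\,dt\le\frac{8L_k}{Q_k}\min(T,T_k)\le 8\cdot2^{-k}\,\frac{W(T_k)}{T_k}\min(T,T_k)\le8\cdot2^{-k}W(T).$$

Summing over $k$ and using $g^2\le g$, we obtain the required estimate.

Now let $F=\sum_{i=1}^na_ig(w_i\cdot x-t_i)$. By Dirichlet's simultaneous approximation theorem, there are integers $l,l_1,\dots,l_n$ with

$$1\le l\le\lceil Q_k^2\rceil^n,\qquad |l\,w_i\cdot e_1-l_i|\le Q_k^{-2}.$$

For large $k$ we have $|l_i|\le Q_k^k$, so $l_iQ_k\in B_k\cup\{0\}$. Lemma 2.9(ii) applies with $x_k=lQ_ke_1$. $\square$

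Finally, we show that without scaling the implication in Corollary 4.2(i) cannot be reversed for any $d$.

**Theorem 4.6.** *For every $d\ge1$ there is a pulse train $g$ with $\operatorname{supp}\mathcal Fg=\mathbb R$ which has the following properties.*

(i) *For every $d'>d$ and every $m$, the space $\Sigma(g)$ is $d'$-universal.*

(ii) *For $d'\le d$, we have $\|f-F\|_0\ge\frac12\|f\|_0$ for all $f\in C_0(\mathbb R^{d'})$ and $F\in V_{d'}(\Sigma(g))$.*

**Proof.** Let $\langle s\rangle\in[-\frac12,\frac12)$ be the residue of $s$ modulo $1$. At stage $k$, choose $Q=Q_k$ as in Lemma 2.9(i), and put $\gamma=\gamma_k=1/(10k)$. For $M\ge2$, define

$$v(t)=\big(\langle t/(QM)\rangle,\dots,\langle t/(QM^d)\rangle\big)\in\mathbb R^d$$

and the *block*

$$B(k,M)=\big\{b\in Q\mathbb Z:\ |b|\le QM^d,\ \big||v(b)|-\gamma\big|<\gamma^2\big\}.$$

For $b$ in this block, some coordinate of $v(b)$ has modulus at least $\gamma/(2\sqrt d)$. Hence

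$$\gamma QM/(2\sqrt d)\le|b|\le QM^d. \tag{4.3}$$

*Step 1.* Let $O_M$ be the open set of those $(\omega_1,\dots,\omega_k)\in(S^{d-1})^k$ for which some $x\in\mathbb R^d$ satisfies $\operatorname{dist}(\omega_i\cdot x,B(k,M))<1/k$ for all $i$. We claim that each $k$-tuple belongs to $O_M$ for all large $M$.

Fix the tuple, put $\varepsilon=\min(1/(2kQ),\gamma^2/(2\sqrt d))$, and let

$$D=\{y\in\mathbb R^d:|\langle\omega_i\cdot y\rangle|<\varepsilon\text{ for all } i\}.$$

The image of $y\mapsto(\omega_i\cdot y)_i$ in $(\mathbb R/\mathbb Z)^k$ is totally bounded, so finitely many translates of $D$ cover $\mathbb R^d$. Hence, for some $C$ independent of $M$, every ball of radius $C$ meets $D$.

Let $e_1,\dots,e_d$ be the coordinate vectors and $e_0=0$. Starting from $y_d=\gamma QM^de_d$, choose successively, for $j=d-1,\dots,0$,

$$y_j\in QM^j(D+\gamma e_j),\qquad|y_j-y_{j+1}|\le CQM^j.$$

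Put $x=y_0$. Then $|x-y_j|\le2CQM^{j-1}$ for $j\ge1$. Since $x\in QD$, there are $b_i\in Q\mathbb Z$ with $|b_i-\omega_i\cdot x|<Q\varepsilon<1/k$. For $1\le j\le d$, the number $b_i/(QM^j)$ is therefore congruent modulo $1$ to a number within $\varepsilon+(2C+1)/M$ of $\gamma\,\omega_i\cdot e_j$. For large $M$, it follows that $|v(b_i)-\gamma\omega_i|<\gamma^2$ and that $|b_i|\le\gamma QM^d+2CQM^{d-1}+1\le QM^d$. So $b_i\in B(k,M)$, as claimed.

*Step 2.* Choose a sequence of values $M\to\infty$ such that

(a) $M\ge\sqrt d\,\gamma^{-2}$;

(b) for each block, the lower bound in (4.3) is at least $k$ times the upper bound in (4.3) for every block chosen before it, at this or an earlier stage.

By Step 1 and compactness, finitely many of the corresponding sets $O_M$ cover $(S^{d-1})^k$. Let $B_k$ be the union of these blocks, and discard the others. This defines $g$.

To prove (ii), regard $\mathbb R^{d'}$ as a subspace of $\mathbb R^d$, and let $\omega_1,\dots,\omega_n$ be the directions in $F$. For $k\ge n$, there is $x_k$ with $\operatorname{dist}(\omega_i\cdot x_k,B_k)<1/k$ for all $i$. We may replace $x_k$ by its projection on $\mathbb R^{d'}$. Since $|x_k|\ge|\omega_1\cdot x_k|\ge Q_k-1$, Lemma 2.9(ii) applies.

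*Step 3.* We show that $E=\operatorname{supp}g$ is $(d+1)$-thin. Fix $L$. Apart from a bounded set, $E_L$ lies in the union of the thickened blocks $B(k,M)+[-Q_k/2,Q_k/2]$. By (a), each $t$ in such a thickened block satisfies

$$\big||v(t)|-\gamma_k\big|\le2\gamma_k^2, \tag{4.4}$$

where $v$ is the map belonging to that block.

Let $q=(d+1)(d+2)/2$ and $N\ge q$. Choose $\omega_1,\dots,\omega_N\in S^d$ with rational coordinates such that no nonzero quadratic form on $\mathbb R^{d+1}$ vanishes at $q$ of them. To see that this is possible, consider the determinant of the $q$ quadratic monomials at $q$ points. It is analytic and not identically zero on the connected manifold $(S^d)^q$. So the admissible $N$-tuples form a dense open set, and rational points are dense in $S^d$.

Any $q$ of the $\omega_i$ span $\mathbb R^{d+1}$. Hence there is $c>0$ such that, for each $x$, fewer than $q$ indices satisfy $|\omega_i\cdot x|<c|x|$.

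We claim that, for large $|x|$, fewer than $2q$ of the $\omega_i\cdot x$ lie in $E_L$. Suppose not. Then there are a fixed set $J$ of $q$ indices and a sequence of points $x$ tending to infinity such that

$$\omega_i\cdot x\in E_L,\qquad c|x|\le|\omega_i\cdot x|\le|x|\qquad(i\in J).$$

By (b), these $q$ numbers eventually lie in a single thickened block, whose stage $k$ tends to infinity. By (4.4), we may pass to a subsequence along which $v(\omega_i\cdot x)/\gamma_k$ converges to a unit vector $\zeta_i\in\mathbb R^d$ for each $i\in J$.

If $\sum_{i\in J}n_i\omega_i=0$ with integers $n_i$, then $\sum n_iv(\omega_i\cdot x)$ belongs to $\mathbb Z^d$ and tends to zero. It is thus eventually zero, and $\sum n_i\zeta_i=0$. As the $\omega_i$ are rational, their real linear relations are spanned by the integer ones. So there is a linear map $U:\mathbb R^{d+1}\to\mathbb R^d$ with $U\omega_i=\zeta_i$ for $i\in J$. The quadratic form $|U\xi|^2-|\xi|^2$ vanishes at $q$ of the $\omega_i$, and hence identically. Then $U$ is injective, which is impossible.

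The claim is proved. Since $N$ is arbitrary, $E$ is $(d+1)$-thin. Each $g*\rho$, $\rho\in C_c^\infty(\mathbb R)$, is supported in some $E_L$. So $g$ is $(d+1)$-tame for every $m$, with $P=0$ and $\sigma(g)=\mathbb R$. Statement (i) follows from Theorem 4.3 and Corollary 4.2(i). $\square$

## 5. Discussion

Theorem 4.3 contains Theorems 4.3 and 4.5 of [13], including the case $d=1$. It removes the integrability of the derivatives, admits almost periodic behaviour at infinity and, for $d\ge2$, weakens the integrability of $G$ to the threshold determined by Theorems 4.4 and 4.5. Compared with [16], it covers derivatives and unscaled activation functions, and its condition can be checked for functions having no asymptotes.

The unscaled results cannot be obtained by first solving the problem on the line. For the function of Example 2.8, the inequality $\|h\|_0\le2[h]_0$ excludes the delta sequences on the line which are used in [13]. Theorem 4.6 shows further that no fixed dimension can serve as a test case. This is peculiar to approximation without scaling: by Corollary 4.2(ii), the functions of Theorem 4.6 are universal in all dimensions once scaling is allowed. In particular, scaling can be indispensable even when the Fourier transform has full support.

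Outside the tame class, Theorem 4.1 requires an examination of finite configurations of directions in $\mathbb R^d$. Theorem 4.6 shows that some dependence on $d$ is unavoidable. Since our proofs use the Hahn–Banach theorem, they give neither an algorithm nor a bound on the number of units.
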